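# Inference of the period of seasonal long-memory aggregate time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seasonal period need not be a whole number of aggregation intervals, and it need not be known. We study the limiting model for aggregates of a Gaussian seasonal fractionally integrated process with one period, equal to an unknown real number $z>2$ of intervals. The regular order of integration $r+d$ and the seasonal order $D$ are assumed positive, and the $r$th difference is stationary. For irrational $z$, the spectral density has a dense set of poles. We prove that, for almost every $z$, the maximum likelihood estimator of $z$ from $N$ observations is asymptotically normal and efficient, with rate
$$N^{1+3D/\{2(r+d+1)\}}.$$
This exceeds the rate $N$ known for an isolated pole, and can exceed the rate $N^{3/2}$ for a sinusoid in noise. When $D<r+d+1/4$, we determine the optimal rate for every $z$ and show that maximum likelihood attains it. The rate depends on how well $z$ is approximated by fractions. It is $N$ at rational periods, and the estimator is asymptotically normal at every irrational one. In all these cases the memory parameters are estimated as efficiently as if the period were known.

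*Keywords:* aliasing; asymptotic normality; Diophantine approximation; Fisher information; maximum likelihood; temporal aggregation

## 1. Introduction

Reporting intervals are chosen for convenience, and a cycle in the data need not fit them. A year has about 52.18 weeks, the main tidal cycle lasts about 12.42 hours, and the period of a machine may have to be estimated. For processes with regular long memory, Man and Tiao [13] and Tsai and Chan [18] found the limiting structure of the aggregates. Chan and Tsai [3] did the same for Seasonal AutoRegressive Fractionally Integrated Moving-Average (SARFIMA) processes, and studied Whittle estimation of the limit. They assumed that the periods are known multiples of the aggregation interval. For a fixed interval, del Barrio Castro and Rachinger [5] described how aggregation relocates finitely many poles.

The length of a long-memory cycle is usually a non-regular parameter. Giraitis, Hidalgo and Robinson [6] proved that a Gaussian estimator of an unknown pole is $N$-consistent, and discussed its non-standard limiting behavior; see also Hidalgo [9] and McCoy, Olhede and Stephens [15]. For a smooth deterministic signal in noise, the rate is $N^{3/2}$ and the limit is normal; see Hannan [8], Golubev [7] and Serra [17]. The likelihood theory of Dahlhaus [4], Hosoya [10] and Palma and Chan [16] concerns finitely many poles at known frequencies.

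This paper has two aims. The first is to derive the limiting aggregate model for an arbitrary real period $z$. When $z$ is irrational, the harmonics of the cycle are folded onto a dense set of frequencies, so the theory just cited does not apply. The second is to develop exact likelihood inference for this model with $z$ unknown. The folded harmonics turn out to carry almost all the information about an irrational period. Under the conditions of Section 4, that information is of order $N^2J_N^3$, where $J_N$ is an explicit arithmetic quantity that counts the harmonics the sample can resolve. When $J_N\to\infty$, the period is a regular parameter and normal confidence intervals are valid.

Two of our tools have well-known sources. We replace a singular weight by its local averages, as in the polynomial inequalities of Mastroianni and Totik [14], and we localize the estimator by the method of Ibragimov and Has'minskii [11]. Diophantine approximation also determines rates in a different problem, the boxcar deconvolution of Johnstone and Raimondo [12].

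Section 2 specifies the underlying process, and Section 3 derives the limit of its aggregates. The main results are in Section 4. Section 5 compares rational and irrational periods, and Section 6 lists what remains open. The proofs are in the Appendix.

## 2. The underlying SARFIMA model

Let $B$ be the backward shift, $\nabla=1-B$, and $r\ge0$ a known integer. Consider
$$\phi(B)(1-B)^{r+d}(1-B^s)^DY_t=\psi(B)\varepsilon_t, \tag{1}$$
where $\{\varepsilon_t\}$ is Gaussian white noise and the polynomials $\phi,\psi$ have no zeros in the closed unit disc. We assume throughout that
$$0<D<1/2,\qquad 0<d+D<1/2,\qquad r+d>0. \tag{2}$$
Frequencies are measured in cycles. The process $\nabla^rY_t$ is stationary, with mean zero and spectral density
$$v(x)\,|2\sin\pi x|^{-2d}\,|2\sin\pi sx|^{-2D},\qquad |x|\le1/2,$$
where $v$ is the spectral density of the ARMA part. Put
$$\sigma^2=v(0),\qquad a=2(r+d+1)>2,\qquad \delta=2D<1.$$

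## 3. Aggregates with an arbitrary period

Let $X_t^m=\sum_{k=m(t-1)+1}^{mt}Y_k$. On the aggregate scale the period is $z=s/m$ and the fundamental frequency is $\alpha=1/z$. Write $\xi=(d,D,\sigma^2)$ and $\theta=(\alpha,\xi)$. Let $\Omega$ be the set of $\theta$ that satisfy (2), $\sigma^2>0$ and $0<\alpha<1/2$. For $\theta\in\Omega$, define
$$f_\theta(x)=\sum_{k\in\mathbb Z}F_\theta(x+k),\qquad F_\theta(y)=\sigma^2|2\sin\pi y|^{2r+2}\,|2\pi y|^{-a}\,|2\sin\pi zy|^{-\delta}. \tag{3}$$
Let $P_\theta$ be the law of $N$ consecutive values of the centered stationary Gaussian process with spectral density $f_\theta$.

**Theorem 1.** *Let $s=s_m$ in (1), with the other parameters fixed, and suppose that $\theta_m=(m/s_m,\xi)\to\theta\in\Omega$ as $m\to\infty$.*

*(a) The spectral density of $\{m^{-(r+d+1/2)}\nabla^rX_t^m\}$ converges in $L^1$ to $f_\theta$. If $z$ is irrational, $f_\theta$ is essentially unbounded on every interval.*

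*(b) If $N=o(m^{\min(a-1,3)})$, the total variation distance between the law of $N$ consecutive values of this series and $P_{\theta_m}$ tends to zero.*

*(c) The map $\theta\mapsto f_\theta$ is one-to-one on $\Omega$.*

**Remark 1.** For integer $z$, the last factor in (3) comes out of the sum, and we recover the one-period model of Chan and Tsai [3] without seasonal ARMA terms. In general, the $j$th harmonic appears at $j\alpha$ modulo 1, damped by the factor $|j|^{-a}$.

**Remark 2.** For finite $m$ the period is rational, but its numerator may be large. Weekly totals of hourly data with an annual cycle have $z=1461/28$. We therefore let the true parameter depend on $N$ below. By part (b), the limit laws then hold for the aggregates themselves when $m$ grows fast enough.

## 4. Maximum likelihood estimator and its large sample properties

Let $X\sim P_\theta$, with covariance matrix $T_\theta$. Given a compact set $\Theta\subset\Omega$, let $\hat\theta=(\hat\alpha,\hat\xi)$ be any measurable minimizer over $\Theta$ of
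$$\log\det T_\theta+X^\top T_\theta^{-1}X.$$
With $\dot T_\theta=\partial T_\theta/\partial\alpha$, the Fisher information for $\alpha$ is
$$I_N(\theta)=\tfrac12\operatorname{tr}\{(T_\theta^{-1}\dot T_\theta)^2\}.$$
Let $\|x\|$ be the distance from $x$ to the nearest integer, and define
$$J_N(\theta)=\min\Big\{N^{\delta/a},\ \min_{q=1,2,\dots}q\,(1+N\|q\alpha\|)^{\kappa}\Big\},\qquad \kappa=\frac{\delta}{a-\delta}. \tag{4}$$
For a fixed $\epsilon>0$, we use the following condition on $(\theta,N)$:
$$D\le r+d+\tfrac14-\epsilon\qquad\text{or}\qquad J_N(\theta)\ge\epsilon N^{\delta/a}. \tag{R}$$
For fixed $\theta$ and small $\epsilon$, the first alternative holds whenever $r\ge1$ or $D\le1/4$. The second holds for almost every period, whatever the memory parameters; see Section 5.

**Theorem 2.** *There are constants $c,C>0$ such that, for all large $N$ and all $\theta\in\Theta$ satisfying* (R),
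$$cN^2J_N(\theta)^3\le I_N(\theta)\le CN^2J_N(\theta)^3.$$
*The lower bound does not need* (R). *The Fisher information for $\xi$, divided by $N$, converges uniformly on $\Theta$ to the continuous, positive definite matrix*
$$\Gamma(\theta)=\frac12\int_0^1(\partial_\xi\log f_\theta)(\partial_\xi\log f_\theta)^\top\,dx.$$

**Theorem 3.** *Let the true value $\theta_0=(\alpha_0,\xi_0)$, which may depend on $N$, converge to an interior point $\theta_*$ of $\Theta$ and satisfy* (R) *with a fixed $\epsilon$. Write $J=J_N(\theta_0)$ and $\Gamma=\Gamma(\theta_*)$.*

*(a) There are $c,C>0$ such that, for all large $N$ and all $x>0$,*
$$P_{\theta_0}\big(NJ^{3/2}|\hat\alpha-\alpha_0|+\sqrt N|\hat\xi-\xi_0|>x\big)\le C\exp(-cx^c).$$

*(b) The rate $NJ^{3/2}$ is optimal. For some $c>0$ and all large $N$, every estimator $\tilde\alpha$ satisfies*
$$\max_\theta P_\theta\big(NJ^{3/2}|\tilde\alpha-\alpha|\ge c\big)\ge1/4,$$
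*where the maximum is over the two points $\theta_0$ and $(\alpha_0+2cN^{-1}J^{-3/2},\xi_0)$.*

*(c) $\sqrt N(\hat\xi-\xi_0)$ converges in distribution to $\mathcal N(0,\Gamma^{-1})$.*

*(d) If $J\to\infty$, the model is locally asymptotically normal at $\theta_0$, with rates $I_N(\theta_0)^{1/2}$ and $\sqrt N$ and information matrix $\operatorname{diag}(1,\Gamma)$. Moreover,*
$$\big(I_N(\theta_0)^{1/2}(\hat\alpha-\alpha_0),\ \sqrt N(\hat\xi-\xi_0)\big)\ \xrightarrow{d}\ \mathcal N\big(0,\operatorname{diag}(1,\Gamma^{-1})\big),$$
*and $I_N(\hat\theta)/I_N(\theta_0)\to1$ in probability.*

*(e) If $J$ stays bounded, the standardized score for $\alpha$ does not converge to a normal law.*

**Remark 3.** The matrix $\Gamma^{-1}$ is also the efficiency bound for $\xi$ when the period is known. In case (d), $\hat\theta$ is efficient in the sense of Hájek and Le Cam. With $\hat z=1/\hat\alpha$, the interval $\hat z\pm1.96\,\hat z^2I_N(\hat\theta)^{-1/2}$ then has asymptotic coverage 95%. It does not involve $J_N$.

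**Remark 4.** Formula (4) has a simple interpretation. At resolution $1/N$, the $j$th pole has height about $|j|^{-a}N^\delta$, so it rises above the background when $|j|\lesssim N^{\delta/a}$. If $q\alpha$ is nearly an integer, it may instead be hidden by a stronger harmonic congruent to $j$ modulo $q$. This gives the second term in (4). A visible pole moves $j$ times as fast as $\alpha$, and contributes information of order $N^2j^2$. Summing over $j\le J_N$ gives $N^2J_N^3$.

## 5. Comparison between rational and irrational periods

For irrational $z$, the irrationality exponent $\mu\in[2,\infty]$ is the supremum of the numbers $\nu+1$ such that $\|q\alpha\|\le q^{-\nu}$ for infinitely many $q$. It equals 2 for almost every $z$ and, by Roth's theorem, for every algebraic irrational. Every value in $[2,\infty]$ occurs; see Bugeaud [2].

**Corollary 1.** *Let the true value be a fixed interior point of $\Theta$, and let $R_N=NJ_N^{3/2}$.*

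*(a) If $\inf_{q\ge1} q^{a/\delta}\|q\alpha\|>0$, and in particular if $\mu=2$, then Theorem 3(a)–(d) apply, with*
$$R_N\asymp N^{1+3D/\{2(r+d+1)\}}.$$

*(b) Suppose that $D<r+d+1/4$. If $z$ is rational, then Theorem 3(a)–(c) and (e) apply, with $R_N\asymp N$. If $z$ is irrational, then Theorem 3(a)–(d) apply, $R_N/N\to\infty$, and*
$$\liminf_{N\to\infty}\frac{\log R_N}{\log N}=1+\frac32\min\Big\{\frac{D}{r+d+1},\frac1{\mu-1}\Big\},\qquad \limsup_{N\to\infty}\frac{\log R_N}{\log N}=1+\frac{3D}{2(r+d+1)}.$$

For example, take $(r,d,D)=(0,0.2,0.25)$, one of the simulation designs in [3]. The optimal rate is $N$ at $z=10$ and $N^{21/16}$ at $z=\sqrt{101}$. The exponent in (a) exceeds $3/2$ when $r=0$ and $3D>1+d$.

## 6. Concluding remarks

For almost every period, the limiting aggregate model (3) admits regular likelihood inference, although its spectral density is unbounded on every interval.

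Our results concern Gaussian data with known mean and differencing order, one period, and no seasonal ARMA terms or seasonal differencing. They exclude $r+d\le0$. For fixed parameters in $\Omega$, the only case left out of Theorem 3 is $r=0$ and $D\ge d+1/4$, with $z$ in a null set. We have not found the leading constant of $I_N$ or the limit law of $\hat z$ at rational periods. Since $J_N$ grows slowly, the finite-sample accuracy of the normal approximation also deserves study.

## Appendix: Proofs

### A.1. Notation and Toeplitz matrices

Fix a compact convex set $[\alpha_-,\alpha_+]\times\Xi\subset\Omega$ whose interior contains $\Theta$. All parameter values below lie in this set, and all bounds are uniform on it. The positive constants $c,C$ may change from line to line. Lemmas 1 and 2 hold for all $N\ge2$; afterwards $N$ is large.

Put $e(x)=e^{2\pi ix}$, $b(x)=|2\sin\pi x|^{2r+2}$, $\beta=2(d+D)$, $J=J_N(\theta)$ and
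$$\langle x\rangle=1+N\|x\|.$$
We often use $\langle x+y\rangle\le\langle x\rangle\langle y\rangle$, $a-\delta>1$, $\kappa<\delta$ and $1\le J\le\sqrt N$. Also $J_n\le J_N\le(N/n)J_n$ for $n\le N$. Integrals of periodic functions are over one period.

Take a smooth $\chi\ge0$, supported in $[-2/3,2/3]$, with $\sum_j\chi(\cdot-j)=1$. Splitting $F_\theta(y)$ by the functions $\chi(y/\alpha-j)$ gives
$$f=f^0+bg,\qquad g(x)=\sum_{j\ne0}|j|^{-a}w_j(x-j\alpha). \tag{5}$$
Here $f^0$ and $w_j$ are periodic. For $|y|\le1/2$, $f^0(y)=|y|^{-\beta}H_0(y)$ and $w_j(y)=|y|^{-\delta}H_j(y)$, where
$$H_j(y)=\sigma^2|2\pi(\alpha+y/j)|^{-a}\,|2\sin(\pi y/\alpha)/y|^{-\delta}\chi(y/\alpha),\qquad j\ne0.$$
All $H_j$, including $H_0$, vanish for $|y|\ge1/3$ and exceed $c$ for $|y|\le\alpha/3$. Their derivatives in $(y,\theta)$ are bounded uniformly in $j$. As $\sum_{j\ne0}|j|^{1-a}<\infty$, the autocovariances $\gamma_\theta(t)$ are continuously differentiable in $\theta$, term by term.

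Define
$$U^0(x)=N^\beta\langle x\rangle^{-\beta},\qquad U(x)=N^\delta\sum_{j\ne0}|j|^{-a}\langle x-j\alpha\rangle^{-\delta},\qquad W=U^0+bU.$$
The part of $F_\theta$ on $[1,2)$ shows that $g\ge c$. Hence
$$f(x)\ge c\|x\|^{-\beta},\qquad c\le U\le Cg,\qquad c\le W\le Cf.$$

For a Schwartz function $k$, put $k_N(x)=N\sum_{n\in\mathbb Z}k(N(x+n))$. Let $w(y)=|y|^{-\delta}H(y)$, where $H$ has bounded derivatives and vanishes for $|y|\ge1/3$. Then
$$|(k_N*w)^{(l)}(x)|\le CN^{\delta+l}\langle x\rangle^{-\delta-l},\qquad l=0,1,2. \tag{6}$$
For $\|x\|\le4/N$, this follows by putting the derivatives on $k_N$. Otherwise, split $w$ smoothly into parts supported in $|y|\le\|x\|/2$ and $|y|\ge\|x\|/4$. Differentiate $k_N$ for the first part, and differentiate the second part itself. A factor $\log|y|$ in $w$ costs a factor $\log N$. The same bounds hold with $\beta$ in place of $\delta$.

We identify vectors in $\mathbb C^N$ with polynomials $p(x)=\sum_{t=0}^{N-1}c_te(tx)$. For a Hermitian matrix $A$, write $A(p,p')$ for its form and $A[p]=A(p,p)$. For real $G$, define $T(G)[p]=\int|p|^2G$, so that $T=T_\theta=T(f)$.

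From now on $s\in\{1,2,\infty\}$, and $\|\cdot\|_s$ denotes the trace, Hilbert–Schmidt or operator norm, respectively. Put
$$\|A\|_{\theta,s}=\|T_\theta^{-1/2}AT_\theta^{-1/2}\|_s.$$
Comparable matrices $T_\theta$ give comparable norms.

Fix a real, even Schwartz function $V$ whose Fourier transform equals 1 on $[-r-2,r+2]$. Convolution with $V_N$ reproduces $|p|^2$ and $b|p|^2$, so
$$T=T\big(V_N*f^0+b\,(V_N*g)\big). \tag{7}$$

**Lemma 1.**

*(i) $T\le C\,T(W)$, and $|p(x)|^2W(x)\le CN\,T[p]$.*

*(ii) $\|T(G)\|_{\theta,s}\le CN^{1/s}\|G/W\|_{L^s}$, and $\|T(G)\|_{\theta,2}^2\le CN\int G^2/f$.*

*(iii) $\|\partial_\xi T\|_{\theta,\infty}\le C\log N$, and $\|\partial_\xi T\|_{\theta,2}+\|\partial_\xi^2T\|_{\theta,2}\le C\sqrt N$.*

*Proof.* (i) The first bound follows from (6) and (7). The reproducing property gives
$$b(x)|p(x)|^2\le CN\int\langle x-y\rangle^{-1}b(y)|p(y)|^2\,dy.$$
Since $U(x)\le\langle x-y\rangle U(y)$, we get $b(x)U(x)|p(x)|^2\le CN\int bU|p|^2\le CN\,T[p]$. The term $U^0$ is treated in the same way.

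(ii) Choose a $T$-orthonormal basis $(p_k)$ that diagonalizes $T(G)$. By (i),
$$\sum_k|p_k(x)|^2=\sup_{T[p]=1}|p(x)|^2\le CN/W(x)\le CN.$$
For $s=1,2$, Hölder's inequality gives $|T(G)[p_k]|^s\le C\int|p_k|^2W|G/W|^s$. It also gives $|T(G)[p_k]|^2\le\int|p_k|^2G^2/f$. Now sum over $k$. The case $s=\infty$ follows from $W\le Cf$.

(iii) Differentiating (7) in $\xi$ multiplies the bound on the $j$th term by $C\log(N|j|)$, and the bound on the term $f^0$ by $C\log N$. The terms with $|j|>N$ total $O(1)$. So the differentiated symbol is at most $CW\log N$. For $l=1,2$, the Cauchy–Schwarz inequality gives
$$\int(\partial_\xi^lf)^2/f\le\int_{\mathbb R}(\partial_\xi^lF)^2/F\le C.$$
Apply (ii). ∎

We shall use the following elementary inequality. Suppose that $\Sigma$ is positive definite, $\Sigma[p_k]\le\Lambda'$ for each $k$, and $\sum_k|\Sigma(p,p_k)|^2\le\Lambda\Sigma[p]$ for all $p$. Then, for Hermitian $A$,
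$$\sum_kA[p_k]^2\le\Lambda\Lambda'\,\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_2^2. \tag{8}$$
Indeed, we may take $\Sigma=I$, and then the left side is at most $\Lambda'\operatorname{tr}(A^2\sum_kp_kp_k^*)$.

For covariance matrices $T,T'$, put $\Sigma=T+T'$ and
$$\Delta_N=\|\Sigma^{-1/2}(T'-T)\Sigma^{-1/2}\|_2.$$
We write $\Delta_N(\theta,\theta')$ when $T=T_\theta$ and $T'=T_{\theta'}$. If $e^{\ell_k}$ are the eigenvalues of $T^{-1}T'$, then $\Delta_N^2=\sum_k\tanh^2(\ell_k/2)$. The Hellinger affinity of the two Gaussian laws is $\prod_k\{1-\tanh^2(\ell_k/2)\}^{1/4}$, so
$$1-\Delta_N^2\le\int\sqrt{dP\,dP'}\le\exp(-\Delta_N^2/4). \tag{9}$$

**Lemma 2.**

*(i) $\Delta_N$ is non-decreasing in $N$, and $\Delta_N(\theta,\theta'')\le C\{\Delta_N(\theta,\theta')+\Delta_N(\theta',\theta'')\}$.*

*(ii) Along the segment $\theta(t)$ from $\theta$ to $\theta'$, $\Delta_N(\theta,\theta')\le\int_0^1\|dT_{\theta(t)}/dt\|_{\theta(t),2}\,dt$.*

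*(iii) There is $\lambda>0$ such that, for every $p\ne0$ of degree less than $n$, where $2\le n\le N$,*
$$\Delta_N(\theta,\theta')^2\ge c\Big(\frac Nn\Big)^\lambda\Big\{\frac{(T'-T)[p]}{\Sigma[p]}\Big\}^2.$$

*Proof.* (i) Restricting a form to a subspace does not increase its Hilbert–Schmidt norm. Next, let $n(t)=\#\{k:|\ell_k|>t\}$, so that $\Delta_N^2\asymp\int_0^1t\,n(t)\,dt\asymp\int_0^1t\,n(2t)\,dt$. The min-max principle gives $n_{\theta,\theta''}(2t)\le n_{\theta,\theta'}(t)+n_{\theta',\theta''}(t)$.

(ii) The integral is the length of a path in the Riemannian metric on positive definite matrices. The distance in that metric is $(\sum_k\ell_k^2)^{1/2}\ge\Delta_N$; see Bhatia [1, Section 6.1].

(iii) The claim is immediate if $N<2n$. Otherwise, apply (8) to the shifts $p_t=e(tx)p$, $0\le t\le N-n$. We may take $\Lambda'=\Sigma[p]$, and $\Lambda$ equal to the norm of their Gram matrix. That norm is the supremum of $\Sigma[Qp]$ over polynomials $Q$ of degree at most $N-n$ with $\int|Q|^2=1$.

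Choose $\lambda>0$ such that $\max(\beta,\delta)\le1-\lambda$ throughout. Writing the sample size as a subscript, we have $W_N\le(N/n)^{1-\lambda}W_n$. Lemma 1(i), used at sizes $N$ and $n$, gives
$$T[Qp]\le C\sup_x|p|^2W_N\le Cn(N/n)^{1-\lambda}T[p].$$
The same holds for $T'$, and (8) gives the claim. ∎

### A.2. The arrangement of the harmonics

By (4), $\langle q\alpha\rangle^\kappa\ge J/q$ for all $q\ge1$. Therefore, for every $x$ and $R\ge1$,
$$\text{the integers } j \text{ with }\langle x-j\alpha\rangle\le R\text{ are at least }J(2R)^{-\kappa}\text{ apart.} \tag{10}$$
Let $\omega_j(x)=N^\delta|j|^{-a}\langle x-j\alpha\rangle^{-\delta}/U(x)\le1$ be the share of the $j$th harmonic in $U$. Put
$$G_j(x)=|j|\,\omega_j(x)\,\langle x-j\alpha\rangle^{-1}.$$
The next lemma shows that harmonics far beyond $J$ are negligible.

**Lemma 3.** *Let $s=\infty$, or let $s=2$ and assume* (R). *There is $\eta>0$ such that, for $K\ge1$,*
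$$N^{1/s}\Big\|\sum_{j\ne0}G_j\Big\|_{L^s}\le CJ^{1+1/s},\qquad N^{1/s}\Big\|\sum_{|j|>KJ}G_j\Big\|_{L^s}\le CK^{-\eta}J^{1+1/s}.$$

*Proof. Step 1: the share of one harmonic.* Let $\rho_j=\sup_x\omega_j(x)$. Since $U\ge c$,
$$\rho_j\le CN^\delta|j|^{-a}. \tag{11}$$
Also $\rho_j\le|i/j|^a\langle(j-i)\alpha\rangle^\delta\rho_i$ for all $i\ne0$. Given $1\le q\le|j|$, take $i\equiv j\pmod q$ with $q\le i<2q$. Then
$$\rho_j\le C(q/|j|)^a\{1+N\|q\alpha\|\,|j|/q\}^\delta\rho_i. \tag{12}$$
It follows that
$$\rho_j\le C(J/|j|)^{a-\delta}. \tag{13}$$
This is trivial for $|j|\le J$. For $|j|>J$, use (11) if $J=N^{\delta/a}$. Otherwise use (12) with the minimizing $q$ in (4), for which $q\le J$ and $q^{a-\delta}\langle q\alpha\rangle^\delta=J^{a-\delta}$.

*Step 2: crowded harmonics have smaller shares.* Fix $L\in\{1,2,4,\dots\}$ and put $\rho=\max_{L\le|j|<2L}\rho_j$. Let $\nu$ be the largest number of indices $j\in[L,2L)$ for which the points $j\alpha$ lie in one arc of length $1/N$. By (10), $\nu\le C(1+L/J)$. We claim that
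$$\rho\le C(J/L)^{a-\delta}\nu^{-\delta}. \tag{14}$$
By (13), we may assume $\nu\ge4$. There are $\nu$ points of the unimodular lattice $\{(j,j\alpha-k):j,k\in\mathbb Z\}$ in a rectangle with sides $L$ and $1/N$.

If these points are not collinear, their convex hull has area at least $(\nu-2)/2$ by Pick's theorem. Then $\nu\le4L/N$, and (11) gives (14).

If they are collinear, the closest pair gives an integer $q$ with $1\le q\le L/(\nu-1)$ and $N\|q\alpha\|\le1/(\nu-1)$. Now (12) and (13) give
$$\rho\le C(q/L)^a\{L/(q\nu)\}^\delta(J/q)^{a-\delta},$$
which is (14).

*Step 3: overlap.* Fix a small $\vartheta>0$. By (10), the number of $j$ with $L\le|j|<2L$ and $\langle x-j\alpha\rangle\le R$ is at most
$$C\min\{\nu R,\ (1+L/J)R^\kappa\}\le C\nu(1+L/J)^\vartheta R^{1-\vartheta(1-\kappa)}.$$
Put $\tau=1-\vartheta(1-\kappa)/2<1$. Summing over dyadic $R$ gives
$$\sup_x\sum_{L\le|j|<2L}\langle x-j\alpha\rangle^{-\tau}\le CM_L,\qquad M_L=\nu(1+L/J)^\vartheta. \tag{15}$$
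We also have
$$N\int\langle x-y\rangle^{-1}\langle x-y'\rangle^{-1}\,dx\le C\langle y-y'\rangle^{-\tau},$$
because the larger of the two brackets is at least $\langle y-y'\rangle/2$, and $2-\tau>1$. Thus $G^L=\sum_{L\le|j|<2L}G_j$ satisfies
$$\|G^L\|_{L^\infty}\le CL\rho M_L,\qquad N\|G^L\|_{L^2}^2\le CL^3\rho^2M_L.$$

For $L\le J$, these bounds are at most $CL$ and $CL^3$. For $t=J/L<1$, use (14) and $1\le\nu\le C/t$. The bounds become
$$CJ\,t^{a-2-\vartheta}\qquad\text{and}\qquad CJ^3\,t^{\min(2a-2\delta-3,\ 2a-4)-\vartheta}.$$
The first exponent is positive for small $\vartheta$. So is the second, under the first alternative in (R). Under the other alternative, (11) gives $\rho\le Ct^a$, and the second bound improves to $CJ^3t^{2a-4-\vartheta}$. Summing the norms over $L$ proves the lemma. ∎

Conversely, many harmonics of order somewhat below $J$ stand clear of all the others.

**Lemma 4.** *Let $L$ be even, with $2\le L\le J/12$. At least $L/4$ integers $j\in[L,2L)$ satisfy $\|j\alpha\|\ge\alpha/2$ and*
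$$\sum_{i\ne0,j}|i|^{-a}(1+|i|/L)\,\langle(j-i)\alpha\rangle^{-\delta}\le CL^{1-a}/J. \tag{16}$$

*Proof.* Apply (10) with $x=0$, noting that the integer $0$ belongs to the set. At most $CMR^\kappa/J$ integers $n$ satisfy $0<|n|\le M$ and $\langle n\alpha\rangle\le R$. Since $\kappa<\delta$,
$$\sum_{0<|n|\le M}\langle n\alpha\rangle^{-\delta}\le CM/J.$$
Hence, for $M\ge L/2$, the terms of (16) with $M\le|i|<2M$ total at most $CM^{2-a}/(LJ)$. Summing over dyadic blocks disposes of all $|i|\ge L/2$.

For the remaining terms, $L/2<j-i<3L$. Dirichlet's theorem gives a reduced fraction $k/q$ with $q\le6L$ and $|\alpha-k/q|\le1/(6Lq)$.

If $q\nmid j-i$, then $\|(j-i)\alpha\|\ge\|(j-i)k/q\|/2$. For each $i$, the sum of $\|(j-i)k/q\|^{-\delta}$ over such $j$ is at most $Cq(1+L/q)\le CL$. By Markov's inequality, for all but $L/8$ values of $j$ these terms total at most
$$CN^{-\delta}\le CJ^{-a}\le CL^{1-a}/J.$$

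If $q\mid j-i$, then $\|(j-i)\alpha\|=(j-i)\|q\alpha\|/q$. Since $\langle q\alpha\rangle\ge(J/q)^{1/\kappa}\ge2$, we obtain
$$\langle(j-i)\alpha\rangle^{-\delta}\le C(q/L)^\delta(q/J)^{a-\delta}.$$
Discard each $j$ that is congruent modulo $q$ to some $i$ with $0<|i|<q/200$. This removes at most $(q+L)/100<L/8$ values. For the others, $\sum_{i\equiv j,\,i\ne0}|i|^{-a}\le Cq^{-a}$. So these terms total at most $CL^{-a}(L/J)^{a-\delta}\le CL^{1-a}/J$.

Finally, one of any two consecutive integers $j$ has $\|j\alpha\|\ge\alpha/2$. At least $L/2-L/8-L/8$ values remain. ∎

### A.3. The derivative with respect to the frequency

**Lemma 5.** *Let $s=\infty$, or let $s=2$ and assume* (R) *at $\theta$.*

*(i) $\|\dot T_\theta\|_{\theta,s}\le CNJ^{1+1/s}$.*

*(ii) Under* (R), *$\dot T_\theta=A+A'$, where $\|A\|_{\theta,1}\le CNJ^2\log^3N$ and $\|A'\|_{\theta,2}=o(NJ^{3/2})$.*

*(iii) Suppose that $\varrho=NJ|\alpha'-\alpha|+|\xi'-\xi|\log N$ is bounded by a fixed constant. Then $J_N(\theta')\asymp J$, and* (R) *at $\theta$ implies* (R) *at $\theta'$ with a smaller $\epsilon$. Moreover,*
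$$e^{-C\varrho}T_\theta\le T_{\theta'}\le e^{C\varrho}T_\theta,\qquad \|\dot T_{\theta'}-\dot T_\theta\|_{\theta,s}\le C(\varrho^{\eta/2}+N^{-1/2})NJ^{1+1/s}.$$

*Proof.* By (5) and (7), $\dot T=T(\partial_\alpha f^0)+\sum_{j\ne0}T(bh_j)$, where
$$h_j(x)=\partial_\alpha\{|j|^{-a}(V_N*w_j)(x-j\alpha)\}.$$
Since $|\partial_\alpha f^0|\le Cf$, the first term has norm at most $CN^{1/s}$. By (6),
$$|h_j(x)|\le C|j|^{1-a}N^{1+\delta}\langle x-j\alpha\rangle^{-1-\delta}=CN\,U(x)G_j(x). \tag{17}$$
So $|bh_j|/W\le CNG_j$, and Lemmas 1(ii) and 3 give (i).

For (ii), let $A$ consist of the terms with $0<|j|\le J\log N$. Use $N\|G_j\|_{L^1}\le C|j|\log N$ for $A$, and the tail bound of Lemma 3 for $A'$.

For (iii), evaluate (4) at $\theta'$ using the term that is minimal at $\theta$. This gives, for all $\theta$ and $\theta'$,
$$J_N(\theta')\le J\,(1+NJ|\alpha'-\alpha|)\,N^{C|\xi'-\xi|}. \tag{18}$$
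If $J_N(\theta')\le J$, exchange the two points in (18). We obtain $J_N(\theta')\asymp J$, and hence the assertion about (R). By (i) and Lemma 1(iii), the derivative of $\log T[p]$ along the segment from $\theta$ to $\theta'$ is $O(\varrho)$. This compares the matrices.

The last bound follows from (i) if $\varrho\ge1$. For $0<\varrho<1$, put $K=\varrho^{-1/2}$. By (6), a further derivative in $\alpha$ multiplies the bound (17) by at most $CN|j|$, and a derivative in $\xi$ multiplies it by at most $C\log(N|j|)$. For $|j|\le KJ$,
$$N|j|\,|\alpha'-\alpha|+|\xi'-\xi|\log(N|j|)\le CK\varrho=C\varrho^{1/2}.$$
Thus the right side of (17) changes by a bounded factor along the segment, and $h_j$ changes by at most $C\varrho^{1/2}NUG_j$. These terms contribute at most $C\varrho^{1/2}NJ^{1+1/s}$. The terms with $|j|>KJ$ contribute at most $CK^{-\eta}NJ^{1+1/s}$ at each endpoint. Taking $\eta\le1$ completes the proof. ∎

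**Lemma 6.** *For every $\theta$ there is a non-empty family of at least $cJ$ polynomials $p_k$ such that*
$$|\dot T[p_k]|\ge cNJ,\qquad \sum_k|T(p,p_k)|^2\le C\,T[p]\quad\text{for all }p.$$
*In particular, $T[p_k]\le C$.*

*Proof.* Take a non-zero, even Schwartz function $\Phi\ge0$ whose Fourier transform is supported in $[-1/2,1/2]$. By the Fejér–Riesz theorem, $\Phi_N(\cdot-x)=|Q_x|^2$ for a polynomial $Q_x$ of degree less than $N$.

On $\mathbb R$, the function $\Phi*|\cdot|^{-\delta}$ is positive and vanishes at infinity. Its derivative $\Psi$ is therefore not identically zero. By compactness in $\delta$, there is $y_0$ with $|y_0|\le C$ and $|\Psi(y_0)|\ge c$.

Put $\tilde w_j(y)=b(j\alpha+y)w_j(y)$ and $\Psi_j=N^{-1-\delta}(\Phi_N*\tilde w_j)'$. Differentiate $T[Q_x]=(\Phi_N*f)(x)$, using (5) and (6). For $\|x\|\ge\alpha/4$, this gives
$$N^{-1-\delta}\dot T[Q_x]=-\sum_{j\ne0}j|j|^{-a}\Psi_j(x-j\alpha)+O(1/N). \tag{19}$$
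Here $|\Psi_j(x)|\le C\langle x\rangle^{-1-\delta}$. A change of variables gives, uniformly in $j$ and for bounded $y$,
$$\Psi_j(y/N)=H_1(0)\,b(j\alpha)\Psi(y)+O(1/N).$$

*Large $J$.* Fix a small $\zeta>0$, and suppose that $J\ge2/\zeta$. Choose an even $L\in[\zeta J,2\zeta J]$. For each $j$ given by Lemma 4, put $x_j=j\alpha+y_0/N$.

At $x=x_j$, the $j$th term of (19) has modulus at least $cL^{1-a}$. By (16), the other terms total at most $C\zeta L^{1-a}$. The remainder is $o(L^{1-a})$, since $L^a\le N^\delta$. Also, (16) gives $U(x_j)\le CN^\delta L^{-a}$. So, for small $\zeta$, the polynomials $p_j=U(x_j)^{-1/2}Q_{x_j}$ satisfy $|\dot T[p_j]|\ge cNL$.

Since $|Q_x(y)|\le C\sqrt N\langle y-x\rangle^{-2}$, we have
$$\int|Q_{x_j}|f\le CN^{-1/2}\{U^0(x_j)+U(x_j)\}\le CN^{-1/2}U(x_j).$$
The Cauchy–Schwarz inequality now gives
$$|T(p,p_j)|^2\le C\int|p(y)|^2\langle y-x_j\rangle^{-2}f(y)\,dy.$$
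Sum over $j$ and use (15) on the two dyadic blocks that cover $[L,2L)$.

*Bounded $J$.* If $J<2/\zeta$, then (4) gives a reduced fraction $k/q$ with $q\le C$ and $|\alpha-k/q|\le C/N$. Here $q\ge3$, as $\alpha$ stays away from $0$ and $1/2$. Use (19) with $n=\lfloor\zeta'N\rfloor$ in place of $N$, at $x=k/q+y_0/n$.

The tail of the series is uniformly small, and each fixed term with $j\not\equiv1\pmod q$ tends to zero. For $j\equiv1$, the argument $x-j\alpha$ equals $\{y_0+O(\zeta'|j|)\}/n$ modulo 1. So, for small $\zeta'$ and large $N$, the series is as close as we wish to
$$H_1(0)\,b(k/q)\Psi(y_0)\sum_{l\ge0}\{(lq+1)^{1-a}-(lq+q-1)^{1-a}\}.$$
The last sum is at least $1-2^{1-a}>1/2$. Hence $|\dot T[Q_x]|\ge cn^{1+\delta}$, whereas $T[Q_x]\le Cn^\delta$. The single polynomial $Q_x/T[Q_x]^{1/2}$ suffices. ∎

### A.4. Proofs of Theorems 1 and 2

The functions $F_\theta$, $\partial_\xi F_\theta$ and $(\partial_\xi F_\theta)^2/F_\theta$ are continuous in $\theta$ as elements of $L^1(\mathbb R)$. Indeed, they converge almost everywhere, are uniformly integrable, and have uniformly small tails.

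*Proof of Theorem 1.* We have $\nabla^rX_t^m=(1+B+\dots+B^{m-1})^{r+1}\nabla^rY_{mt}$, where the operators on the right act on the fine scale. So the spectral density in (a) is the periodization of
$$F^m(y)=v(y/m)\,b(y)\,|2m\sin(\pi y/m)|^{-a}\,|2\sin(\pi s_my/m)|^{-\delta}\,1_{\{|y|\le m/2\}}.$$
As $v$ is smooth and even, $|F^m/F_{\theta_m}-1|\le C\min(1,y^2/m^2)$. This gives the convergence in (a). For irrational $z$, (5) shows a pole at each of the points $j\alpha$, which are dense modulo 1.

By Lemma 1(ii), the two covariance matrices in (b) satisfy
$$\Delta_N^2\le CN\int_{\mathbb R}\min(1,y^4/m^4)F_{\theta_m}(y)\,dy\le CNm^{-\min(a-1,3)}.$$
Now (9) proves (b).

For (c), dominated convergence in (5) gives, for $0<x<1/2$,
$$\lim_{\zeta\downarrow0}\zeta^{\delta-1}\int_{x-\zeta}^{x+\zeta}f=\frac{2H_1(0)b(x)}{1-\delta}\sum_{j:\ j\alpha\equiv x\ (\mathrm{mod}\ 1)}|j|^{-a}.$$
The limit is always finite and is positive at $x=\alpha$, so $f$ determines $\delta$.

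The sum has its unique maximum at $x=\alpha$. This is clear for irrational $\alpha$. If $\alpha=k/q$ in lowest terms and $x\equiv l\alpha$ with $0<l<q$, the sum is $q^{-a}\sum_n|n+l/q|^{-a}$. That function of $l$ is strictly convex and symmetric about $q/2$, so it is largest exactly at $l=1$ and $l=q-1$. Thus $f$ determines $\alpha$.

Finally, $\int_{-\zeta}^\zeta bg=O(\zeta^2)$, so $\int_{-\zeta}^\zeta f\asymp\zeta^{1-\beta}$. This determines $d$, and then $\sigma^2$ is determined as well. ∎

*Proof of Theorem 2.* Since $I_N=\|\dot T\|_{\theta,2}^2/2$, the upper bound is Lemma 5(i). The lower bound follows from Lemma 6 and (8).

For $\xi$, we use the classical argument of Szegő. Let $\Pi$ be the orthogonal projection of $L^2(f)$ onto the polynomials of degree less than $N$, and let $\varphi_n$ be the orthonormal polynomials. For real trigonometric polynomials $h_1,h_2$, the operator $\Pi h_1(1-\Pi)h_2\Pi$ has bounded rank and norm. Hence
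$$\operatorname{tr}\{T^{-1}T(h_1f)T^{-1}T(h_2f)\}=\int h_1h_2\sum_{n<N}|\varphi_n|^2f+O(1). \tag{20}$$

Let $\varsigma_n^2$ be the variance of the error in predicting from $n$ past values. It decreases to $\varsigma_\infty^2=\exp\int\log f$, uniformly in $\theta$ by Dini's theorem. The standardized prediction error corresponds to $\varphi_n$, and the standardized innovation corresponds to a function of modulus $f^{-1/2}$. Their squared distance in $L^2(f)$ is $2(1-\varsigma_\infty/\varsigma_n)$. So $|\varphi_n|^2f\to1$ in $L^1$, and (20) divided by $N$ tends to $\int h_1h_2$, uniformly in $\theta$.

Now let $\theta_N\to\theta$, and approximate the components of $\partial_\xi\log f_\theta$ in $L^2(f_\theta)$ by trigonometric polynomials. The function $(\partial_\xi f)^2/f$ is dominated by the periodization of $(\partial_\xi F)^2/F$. By the $L^1$ continuity noted above, the approximation errors at $\theta_N$ converge to those at $\theta$. Lemma 1(ii) and $f\ge c$ then give the uniform convergence to $\Gamma$, and its continuity.

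To see that $\Gamma$ is positive definite, integrate over $[\alpha-\zeta,\alpha+\zeta]$. The integral of $\partial_Df$ is at least $c\zeta^{1-\delta}\log(1/\zeta)$ for small $\zeta$, while those of $\partial_df$ and $\partial_{\sigma^2}f$ are $O(\zeta^{1-\delta})$. Over $[-\zeta,\zeta]$, the integrals of the last two are of exact orders $\zeta^{1-\beta}\log(1/\zeta)$ and $\zeta^{1-\beta}$. So the three derivatives are linearly independent. ∎

### A.5. Global separation

**Lemma 7.** *There is an integer $n_0$ such that $\max_{0\le t<n_0}|\gamma_\theta(t)-\gamma_{\theta'}(t)|\ge c|\theta-\theta'|$ for all $\theta,\theta'$.*

*Proof.* Otherwise there are $\theta_n\ne\theta_n'$ for which the maximum over $t<n$ is $o(|\theta_n-\theta_n'|)$. Pass to a subsequence along which both points, and the direction between them, converge. By Theorem 1(c), the two limits coincide. So there is a unit vector $(v_1,v_2)$ with $v_1\dot T+v_2\cdot\partial_\xi T=0$ for every $N$.

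Lemma 6 gives $\|\dot T\|_{\theta,\infty}\ge cN$, whereas $\|\partial_\xi T\|_{\theta,\infty}\le C\log N$. Hence $v_1=0$. Then $v_2=0$ because $\Gamma$ is positive definite, a contradiction. ∎

From now on $\theta_0$ satisfies (R), $J_n=J_n(\theta_0)$ and $J=J_N$. For $\theta=(\alpha,\xi)$, put
$$h=\alpha-\alpha_0,\qquad u=(u_1,u_2)=\big(NJ^{3/2}h,\ \sqrt N(\xi-\xi_0)\big),\qquad \theta_1=(\alpha,\xi_0),\qquad\theta_2=(\alpha_0,\xi).$$
We have
$$\|\dot T_\theta\|_{\theta,2}\le CNJ^{3/2}(1+|u|)^C, \tag{21}$$
and $|u|$ may be replaced by $|u_1|$ if $|\xi-\xi_0|\le1/\log N$.

To check this, first let $|\xi-\xi_0|\le1/\log N$. Under the first alternative in (R), use Lemma 5(i) and (18). Under the second, use Lemma 5(i) and (iii) if $NJ|h|\le1$. If instead $NJ|h|>1$, then $|u_1|\ge J^{1/2}\ge cN^c$, and the bound $\|\dot T_\theta\|_{\theta,2}\le\sqrt N\|\dot T_\theta\|_{\theta,\infty}\le CN^2$ suffices. That bound also suffices when $|\xi-\xi_0|>1/\log N$, since then $|u|\ge N^{1/3}$.

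**Lemma 8.** *For all $\theta$, $|u|\le C\{1+\Delta_N(\theta_0,\theta)\}^C$.*

*Proof.* Write $\Delta=\Delta_N(\theta_0,\theta)$. Lemmas 7 and 2(iii) give $\Delta^2\ge cN^\lambda|\theta-\theta_0|^2$. Since $|u|\le CN^2$, we may assume that $|\theta-\theta_0|\le N^{-\lambda/4}$. In particular, $|\xi-\xi_0|\log N\to0$.

By Lemma 5(iii), the matrices along the segment from $\theta_0$ to $\theta_2$ are comparable. Taylor's formula, Lemma 1(iii) and Theorem 2 then give $\Delta_N(\theta_0,\theta_2)\ge c|u_2|$. By Lemma 2(i), (ii) and (21),
$$|u_2|\le C\Delta+C\Delta_N(\theta_2,\theta)\le C\Delta+C|u_1|(1+|u_1|)^C. \tag{22}$$
If $NJ|h|\le1$, Lemma 5 lets us replace the last term by $C|u_1|$.

To bound $u_1$, we pass to a sample size at which $h$ is a local perturbation. Fix a small $\zeta>0$, and let $n$ be the largest integer not exceeding $N$ with $nJ_n|h|\le\zeta$. Then $n\to\infty$ uniformly. If $n<N$, then $nJ_n|h|\ge\zeta/4$.

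Take the polynomials $p_k$ of Lemma 6 for $\theta_0$ and sample size $n$. Apply Lemma 5(iii) at that size with $s=\infty$, first between $\theta_0$ and $\theta_1$ and then between $\theta_1$ and $\theta$. The $n\times n$ matrices $T_\theta$ and $T_{\theta_0}$ are comparable and, for small $\zeta$,
$$|(T_\theta-T_{\theta_0})[p_k]|\ge c\,nJ_n|h|-C|\xi-\xi_0|\log N. \tag{23}$$

Suppose that the second term in (23) is at most half the first. Then (8) gives
$$\Delta\ge\Delta_n(\theta_0,\theta)\ge c\,nJ_n^{3/2}|h|.$$
If $n<N$, Lemma 2(iii) also gives $(N/n)^\lambda\le C\Delta^2$. In either case,
$$|u_1|\le(N/n)^{5/2}\,nJ_n^{3/2}|h|\le C(1+\Delta)^C,$$
and (22) completes the argument.

Otherwise $nJ_n|h|\le C|\xi-\xi_0|\log N\to0$, which forces $n=N$. Then $|u_1|\le C(J/N)^{1/2}(\log N)|u_2|=o(|u_2|)$. The improved form of (22) gives $|u|\le C\Delta$. ∎

### A.6. Proof of Theorem 3

Let $Z(u)=dP_\theta/dP_{\theta_0}$, and let $\mathbb E$ denote expectation under $\theta_0$. Recall that each $L^k$ norm of a centered Gaussian quadratic form is at most a constant times its standard deviation.

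*(a)* By (9) and Lemma 8, $\mathbb EZ(u)^{1/2}\le C\exp(-c|u|^c)$. By (21) and Lemma 1(iii), $\mathbb E_\theta|\partial_u\log Z|^{15}\le C(1+|u|)^C$. Hölder's inequality gives
$$\mathbb E\{Z^{1/2}|\partial_u\log Z|^5\}\le(\mathbb EZ^{1/2})^{1/3}\big(\mathbb E_\theta|\partial_u\log Z|^{15}\big)^{1/3}\le C\exp(-c|u|^c).$$
Cover the image of $\Theta$ in the $u$ coordinates by unit lattice cubes $Q\subset\mathbb R^4$. For large $N$, these cubes correspond to parameters in the enlarged set of Section A.1. Sobolev's inequality for $W^{1,5}(Q)$, applied to $Z^{1/10}$, yields
$$\mathbb E\sup_QZ^{1/2}\le C\int_Q\exp(-c|u|^c)\,du.$$
The local coordinate $\hat u$ of the estimator satisfies $Z(\hat u)\ge1$. Apply Markov's inequality and sum over the cubes that meet $\{|u|>x/2\}$.

*(b)* By Lemma 2(ii) and (21), $\Delta_N$ between the two points is $O(c)$. For small $c$, (9) shows that their total variation distance is at most $1/2$. The two error probabilities therefore sum to at least $1/2$.

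*(c)* Put $T_0=T_{\theta_0}$, and let $Y=T_0^{-1/2}X$, a standard normal vector. Write $\mathcal Q(A)=(Y^\top AY-\operatorname{tr}A)/2$, which has variance $\|A\|_2^2/2$. If $T_0^{-1/2}T_\theta T_0^{-1/2}=I+E$, then
$$\log Z=\mathcal Q(R(E))+M(E),$$
where
$$R(E)=I-(I+E)^{-1},\qquad M(E)=\tfrac12\operatorname{tr}\{R(E)-\log(I+E)\}.$$

Let $u$ be bounded. Split $E=E_1+E_2$, where $E_1$ comes from $T_{\theta_1}-T_0$ and $E_2$ from $T_\theta-T_{\theta_1}$. By Lemmas 1 and 5, $I+E_1$ and its inverse are bounded, and
$$\|E_1\|_2+\|E_2\|_2=O(1),\qquad\|E_2\|_\infty=O(N^{-1/2}\log N).$$
By Lemma 5(ii), $E_1$ is the sum of a matrix of trace norm $O(J^{1/2}\log^3N)$ and a matrix of Hilbert–Schmidt norm $o(1)$. Since $J\le\sqrt N$,
$$\|E_1E_2\|_1\to0. \tag{24}$$

The resolvent identity gives $\|R(E)-R(E_1)-E_2\|_2\to0$. By (24),
$$M(E)-M(E_1)=-\frac12\int_0^1\operatorname{tr}\{(I+E_1+tE_2)^{-2}(E_1+tE_2)E_2\}\,dt=-\frac14\|E_2\|_2^2+o(1).$$
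Next,
$$T_\theta-T_{\theta_1}=T_{\theta_2}-T_0+\int_{\alpha_0}^{\alpha}\big(\dot T_{(\alpha',\xi)}-\dot T_{(\alpha',\xi_0)}\big)\,d\alpha'.$$
The integral is $o(1)$ in $\|\cdot\|_{\theta_0,2}$, by Lemma 5(iii) applied at $(\alpha',\xi_0)$. By Lemma 1(iii), $T_{\theta_2}-T_0$ differs from $(\xi-\xi_0)\cdot\partial_\xi T_{\theta_0}$ by $o(1)$ in the same norm.

Let $(S_1,S_2)=\partial_u\log Z(0)$. We have shown that
$$\log Z(u)=\log Z(u_1,0)+u_2^\top S_2-\tfrac12u_2^\top\Gamma u_2+o_P(1). \tag{25}$$
The components of $S_2$ are centered Gaussian quadratic forms whose matrices tend to zero in operator norm. Hence $S_2\to\mathcal N(0,\Gamma)$ in distribution.

For bounded $u$, each $\partial_{u_i}\log Z$ has bounded variance under $\theta_0$. Its mean,
$$\tfrac12\operatorname{tr}\{T_\theta^{-1}(\partial_{u_i}T_\theta)T_\theta^{-1}(T_0-T_\theta)\},$$
is bounded too. Thus $\mathbb E|\partial_u\log Z|^5\le C$, and Morrey's inequality shows that $\log Z$ is stochastically equicontinuous. So (25) holds uniformly on bounded sets.

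By (a), $\hat u$ is tight. Since $\theta_*$ is interior, we may compare $Z(\hat u)$ with $Z(\hat u_1,\Gamma^{-1}S_2)$. This gives $\hat u_2-\Gamma^{-1}S_2\to0$ in probability.

*(d)* If $J\to\infty$, Lemma 5(iii) gives
$$\|E_1\|_\infty=O(J^{-1/2}),\qquad\|T_{\theta_1}-T_0-h\dot T_{\theta_0}\|_{\theta_0,2}\to0.$$
Repeating the expansion with $(0,E_1)$ in place of $(E_1,E_2)$ yields
$$\log Z(u_1,0)=u_1S_1-\tfrac12i_Nu_1^2+o_P(1),\qquad i_N=\frac{I_N(\theta_0)}{N^2J^3}\asymp1,$$
again uniformly on bounded sets.

The matrix of $S_1$ has operator norm $O(J^{-1/2})$, and the argument for (24) shows that $\operatorname{Cov}(S_1,S_2)\to0$. Therefore $(i_N^{-1/2}S_1,S_2)\to\mathcal N(0,\operatorname{diag}(1,\Gamma))$. With (25), this is local asymptotic normality. Maximizing as in (c) gives $\hat u_1=S_1/i_N+o_P(1)$.

Finally, by (a), the quantity $\varrho$ for the pair $(\theta_0,\hat\theta)$ tends to zero in probability. Lemma 5(iii) and Theorem 2 then give $I_N(\hat\theta)/I_N(\theta_0)\to1$ in probability.

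*(e)* The fourth cumulant of the standardized score is
$$\frac{3\operatorname{tr}\{(T_0^{-1}\dot T_{\theta_0})^4\}}{I_N(\theta_0)^2}\ge\frac{c(NJ)^4}{N^4J^6}=\frac{c}{J^2},$$
by Lemma 6 and Theorem 2. All its moments are bounded, so convergence to a normal law would force this cumulant to tend to zero. ∎

### A.7. Proof of Corollary 1

Suppose that $\|q\alpha\|\ge cq^{-\nu}$ for all $q$, where $\nu\ge a/\delta$. Then $\nu\kappa>1$. For $q\le N^{1/\nu}$,
$$q\langle q\alpha\rangle^\kappa\ge cq\,(N^{1/\nu}/q)^{\nu\kappa}\ge cN^{1/\nu},$$
and the final bound is trivial for larger $q$. Hence $J_N\ge cN^{1/\nu}$. Taking $\nu=a/\delta$, which exceeds 2, proves (a).

In (b), the first alternative in (R) holds. If $\alpha=k/q$, then $J_N\le q$. If $\alpha$ is irrational, then $\langle q\alpha\rangle\to\infty$ for each $q$, so $J_N\to\infty$.

The bound $J_N\ge cN^{1/\nu}$ holds for every $\nu>\max(a/\delta,\mu-1)$. Conversely, if $\|q\alpha\|\le q^{-\nu}$, then $J_N\le2q$ at $N=\lfloor q^\nu\rfloor$. Together with $J_N\le N^{\delta/a}$, these facts give the lower limit.

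For the upper limit, let $q'$ be the denominator of a continued-fraction convergent of $\alpha$. Then $\|q\alpha\|\ge1/(2q')$ for $1\le q<q'$. At $N=\lceil(q')^{a/\delta}\rceil$, this gives $J_N\ge cq'\ge cN^{\delta/a}$. ∎
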